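\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\Hh}{\mathcal H}
\newcommand{\diag}{\operatorname{diag}}
\title{Identifying Present Bias in Dynamic Discrete Choice\\ with Unknown Shock Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
I show that choices made ahead of a single deadline can identify present bias without a parametric model of the payoff shocks. In a dynamic binary choice model, payoffs and transitions are constant over time, the continuation value is unrestricted, and each observed state has its own unknown shock distribution. Smooth densities and a rank condition identify the present bias and the discount factor of a sophisticated agent. Analytic densities also identify the degree of naivete, and the shock distributions up to location and scale. The results require choice probabilities that converge far from the deadline and a regularity condition that is generic. They use no exclusion restriction, payoff normalization or experimental variation. Two states suffice in a stopping problem and three in a recurrent problem. With one state fewer, smoothness cannot separate present bias from time consistency. Exact identification uses all dates before the deadline. For sophisticated agents and bounded derivatives, the identified set shrinks faster than any exponential in the length of the window. With $M$ paths and of order $\log M$ dates, minimum distance attains the rate $M^{-1/2+\gamma}$ for any $\gamma>0$.
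\end{abstract}

\section{Introduction}

A taxpayer decides each day whether to file a return. She may file late because she overweights today's effort. She may also be time consistent and wait for a day on which filing is cheap. The value of waiting depends on the distribution of her costs, which the researcher does not see. I ask whether her choices can separate the two explanations when that distribution is unknown.

\citet{hs2021} give a negative answer when payoffs are independent and identically distributed. Any increasing profile of completion probabilities is consistent with any present bias and any discount factor, for a sophisticated or a fully naive agent. They obtain bounds by adding data on the willingness to pay for continuing. \citet{st2021} show that unobserved shocks also confound designs based on preference reversals. In this paper I add only an observed state that persists, such as whether the taxpayer is in a busy spell. The state may change the cost distribution in an unknown way, so it is excluded from nothing. Two such states are generically enough for point identification.

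The starting point is the backward autoregression of \citet{ll2026}, who build on \citet{an2021}. They eliminate the continuation values from a logit model and obtain equations for a geometric discount factor. I treat their autoregression as an unknown function. After the choice probabilities are transformed by the quantile functions of the shocks, it is additive across states and dates. Any interaction in the untransformed probabilities must therefore come from the quantile functions. The interactions identify those functions, and the remaining curvature identifies time preferences. The data contain only one path of the autoregression. That path approaches its limit at several geometric rates at once, and it reveals every derivative at the limit.

Existing identification results for present bias in this class of models take the shock distribution as known. \citet{tsubota2026} combines time variation with payoff equalities. \citet{dnp2019} recover a discount function in stopping problems. \citet{adi2025} obtain a finite identified set from exclusion restrictions in the model of \citet{fw2015} with sophisticated agents, and \citet{mmt2020} use exclusion restrictions to allow for naivete. Work that frees the distribution, such as \citet{nt2014} and \citet{bsx2021}, maintains geometric discounting. In a stationary model, the discount factor, the distribution and the payoff of a reference action are all unidentified without further restrictions \citep{rust1994,mt2002}. Theorem~\ref{thm:ident} gives conditions under which one deadline identifies all three, up to the units of utility, along with present bias and naivete.

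Two steps of the argument adapt known ideas. Additivity determines a transformation up to location and scale in utility theory \citep{debreu1960} and in additive regression with an unknown link \citep{horowitz2001}. Separating geometric rates is the idea behind Prony's method, which I combine with the linearization theorem of \citet{sternberg1957}. \citet{shumaylov2025} study more generally when one trajectory determines a dynamical system.

The conclusions have limits, and I prove two of them. Identification fails with fewer states, even with smooth densities and infinitely many dates. It also fails to be exact in a finite window. Section~\ref{sec:est} shows that the loss from a finite window falls very quickly with its length.

\section{Dynamic choice with present bias}
\label{sec:model}

\subsection{Decision problem}

There are $K$ observed states and two actions. In state $s$, the payoff of action 0 is random with mean $u(s)$. Let $\eta$ be the payoff of action 0 minus that of action 1, and let $F_s$ be its distribution function. Action $a$ moves the state according to the matrix $P_a$. In a \emph{recurrent problem}, such as machine repair, both matrices are stochastic. In a \emph{stopping problem}, action 0 completes the task, so $P_0=0$ and $P_1$ is stochastic. Write $\Delta=P_1-P_0$.

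\begin{assumption}[Constant primitives]\label{as:const}
The objects $u$, $F_s$ and $P_a$ do not depend on the date. The agent knows them, and the researcher knows $P_0$ and $P_1$.
\end{assumption}

\begin{assumption}[Unknown shocks]\label{as:shock}
Given the state, current payoffs are independent of the past. Given the state and action, the next state is independent of current payoffs and the past. Each $F_s$ has a finite mean and a positive, infinitely differentiable density $f_s$ on $\R$.
\end{assumption}

The agent puts weights $1,\alpha\delta,\alpha\delta^2,\ldots$ on current and future payoffs, with $0<\delta<1$. As in \citet{or2001}, she believes that her future selves will use $\hat\alpha$ in place of $\alpha$, where $0<\alpha\le\hat\alpha\le1$. She is \emph{sophisticated} if $\hat\alpha=\alpha$. This includes the time consistent agent, who has $\alpha=1$.

I call a model \emph{analytic} if each $f_s$ is real analytic on $\R$. Logit and probit models are analytic. So is any model in which $\eta$ is the sum of an arbitrary integrable variable and independent normal noise.

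\subsection{Choice probabilities and the value recursion}

Count dates backward, so that $n=0$ is the last observed date. I refer to that date as the deadline. Let $V_n$ be the vector of values that the agent at date $n$ assigns to the next state, before she multiplies them by $\alpha\delta$. The vector $V_0$ is unknown and unrestricted. She chooses action 1 when $\eta$ is below a cutoff, so its probability is
\[
p_n(s)=F_s(x_n(s)),\qquad x_n=\alpha\delta\Delta V_n.
\]
The researcher observes $p_n$ for a homogeneous population.

Set $r=\hat\alpha/\alpha\ge1$ and $k=1-\hat\alpha\ge0$. Earlier selves expect the cutoff at date $n$ to be $rx_n(s)$. Hence $V_{n+1}=u+\delta P_0V_n+\psi(x_n)/\alpha$, where $\psi$ acts state by state through
\begin{equation}
\psi_s(x)=\int_{-\infty}^{rx}(x-\alpha\eta)\,dF_s(\eta),\qquad
\psi_s'(x)=F_s(rx)+k\,rx\,f_s(rx).
\label{eq:psi}
\end{equation}
The last term vanishes for a time consistent agent, by the envelope theorem.

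In a recurrent problem only relative values matter. Let $m=K-1$, and let the $m\times K$ matrix $R$ subtract the first entry of a vector from the others. In a stopping problem let $m=K$ and $R=I$. In both cases there are unique matrices $D$ and $P$ with $\Delta=DR$ and $RP_0=PR$. The vector $v_n=\alpha\delta RV_n\in\R^m$ satisfies
\begin{equation}
x_n=Dv_n,\qquad v_{n+1}=\Phi(v_n):=\delta\big[\alpha Ru+Pv_n+R\psi(Dv_n)\big].
\label{eq:Phi}
\end{equation}

\section{Identification from a single deadline}
\label{sec:ident}

\subsection{Two states and a closed form}
\label{sec:two}

Consider a sophisticated taxpayer who is either busy or free, and suppose $P_1$ is positive and invertible. Let $Q_s=F_s^{-1}$. By \eqref{eq:Phi}, her probabilities of waiting follow an autoregression $p_{n+1}=\A(p_n)$ defined by
\begin{equation}
Q_s(\A_s(p))=\delta\sum_{i=1}^2P_1(s,i)\big[\alpha u(i)+\psi_i(Q_i(p_i))\big].
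\label{eq:two}
\end{equation}
Suppose for now that we know the first two derivatives of $\A$ at a fixed point $p^*$, and that the first derivatives are nonzero. The right side of \eqref{eq:two} has no cross derivative. Setting that of the left side to zero gives
\[
\theta_s:=\frac{Q_s''(p_s^*)}{Q_s'(p_s^*)}
=-\frac{\partial_1\partial_2\A_s}{\partial_1\A_s\,\partial_2\A_s}.
\]
Equation \eqref{eq:psi} implies $(\psi_s\circ Q_s)''=pQ_s''+(2-\alpha)Q_s'$. Differentiating \eqref{eq:two} twice in $p_s$ and dividing by $P_1(s,s)Q_s'$ therefore gives
\begin{equation}
\frac{\partial_s^2\A_s+\theta_s(\partial_s\A_s)^2}{P_1(s,s)}
=\delta\,p_s^*\theta_s+\delta(2-\alpha),\qquad s=1,2.
\label{eq:line}
\end{equation}
The two states supply two points on a line with slope $\delta$ and intercept $\delta(2-\alpha)$. They determine both parameters whenever $p_1^*\theta_1\ne p_2^*\theta_2$. If the shocks happen to be logistic, this just requires $p_1^*\ne p_2^*$. With one state there is no cross derivative to use.

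\subsection{Several states and the shortest autoregression}
\label{sec:ar}

Let $X$ be the column space of $D$ and let $\ell$ be its dimension.

\begin{assumption}[Transitions]\label{as:trans}
One of the following holds.
\begin{enumerate}[label=(\alph*),nosep]
\item The problem is a stopping problem, $K\ge2$, and $P_1$ is invertible with positive entries.
\item The problem is recurrent, $\ell\ge2$, and any $\ell$ rows of $\Delta$ are linearly independent.
\item The problem is recurrent and $\Delta=dw$ for a column $d$ and a row $w$. Here $d_1=1$, no entry of $d$ is zero, $\sum_sw_s|d_s|\ne0$, and $wP_0$ is not a multiple of $w$.
\end{enumerate}
\end{assumption}

Case (c) covers the transitions in the designs of order two and three in \citet{ll2026}. I use their elimination, but stop as soon as it yields one scalar equation. Let $q\ge1$ be the largest integer for which $v\mapsto(Dv,DPv,\ldots,DP^{q-1}v)$ maps onto $X^q$. By maximality there are row vectors $y,c_0,\ldots,c_{q-1}$ with
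\begin{equation}
yDP^q=\sum_{j<q}c_jDP^j,\qquad yD\ne0.
\label{eq:closure}
\end{equation}
In cases (a) and (c), take $y$ to be the first coordinate vector. Put $w=y\Delta\ne0$, which agrees with the notation of case (c). Appendix~\ref{app:formulas} shows that, for every $v_0$,
\begin{equation}
yx_{n+q}=\Hh(x_n,\ldots,x_{n+q-1}),\qquad
\Hh(z)=b+\sum_{j<q}\delta^{q-j}\big[c_jz_j+B_j\psi(z_j)\big].
\label{eq:ar}
\end{equation}
Here $b$ is a constant, the rows $B_j$ depend only on the transitions, and $B_{q-1}=w$.

In case (c) all cutoffs move together, and \eqref{eq:ar} involves only averages over states. The following notation treats the cases together. Given functions $h_1,\ldots,h_K$, set
\[
\bar h=h_{s_0}\quad\text{in (a) and (b)},\qquad
\bar h(z)=\frac{\sum_sw_sd_s\,h_s(d_sz)}{\sum_sw_s|d_s|}\quad\text{in (c)}.
\]
In (a) and (b), $s_0$ is any state with $w_{s_0}\ne0$. In (c), $s_0=1$. In every case $\int\bar F'=1$.

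\subsection{What one path reveals}

Suppose the choice probabilities converge as $n\to\infty$. Then $v_n$ converges to a fixed point $v^*$ of $\Phi$, because $\delta P$ has spectral radius below one. Write $x^*=Dv^*$, $z^*=x^*(s_0)$ and $J=\Phi'(v^*)$. Let $\mu_1,\ldots,\mu_m$ be the eigenvalues of $J$ with multiplicity, and consider the condition
\begin{equation}
0<|\mu_i|<1\text{ for all }i,\qquad
\text{the products }\mu^\nu=\textstyle\prod_i\mu_i^{\nu_i},\ \nu\in\{0,1,\ldots\}^m,\text{ are distinct}.
\label{eq:nonres}
\end{equation}
\citet{sternberg1957} shows that a smooth map is smoothly conjugate to its derivative near a fixed point if $0<|\mu_i|<1$ and $\mu_i\ne\mu^\nu$ for all $i$ and $|\nu|\ge2$. Under \eqref{eq:nonres} there is thus a smooth local diffeomorphism $\Lambda$ with $\Lambda(0)=v^*$ and $\Phi\circ\Lambda=\Lambda\circ J$. For some $\xi\in\R^m$ and all large $n$, we have $v_n=\Lambda(J^n\xi)$.

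\begin{definition}
A model is \emph{regular} if its choice probabilities converge, \eqref{eq:nonres} holds, and every coordinate of $\xi$ in an eigenbasis of $J$ is nonzero.
\end{definition}

Along a regular path, each Taylor coefficient of a smooth function of $v_n$ appears with its own rate $\mu^\nu$. The path therefore determines all of them. This is how one deadline supplies the derivatives used in Section~\ref{sec:two}.

\subsection{The general result}

A \emph{rival} is any model with the same transitions that satisfies Assumptions~\ref{as:const} and~\ref{as:shock}. I mark its components with tildes. It has its own preferences, payoffs, distributions and continuation value, and it need not be regular. The rank condition for smooth models is that
\begin{equation}
\text{the vectors }\big(\bar F^{(j)}(z^*),\ j\bar F^{(j)}(z^*),\ \bar F^{(j+1)}(z^*)\big),\quad j\ge K,\quad\text{span }\R^3.
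\label{eq:rank}
\end{equation}

\begin{theorem}[Identification with unknown shocks]\label{thm:ident}
Let Assumptions~\ref{as:const}--\ref{as:trans} hold and let the true model be regular. Suppose a rival generates the same choice probabilities at every date $n\ge0$.
\begin{enumerate}[label=(\roman*),nosep]
\item If both models are sophisticated and \eqref{eq:rank} holds, they have the same $\alpha$ and $\delta$. Condition \eqref{eq:rank} holds whenever the true model is analytic.
\item If the true model is analytic and the rival is either analytic or sophisticated, they have the same $\alpha$, $\hat\alpha$ and $\delta$.
\item If both are analytic, there are $\kappa>0$ and $\sigma_1,\ldots,\sigma_K$ such that $\tilde F_s(\kappa(x+\sigma_s))=F_s(x)$ for all $s$ and $x$. If also $\alpha<1$ and $D$ has full column rank, then every $\sigma_s$ is zero and $R\tilde u=\kappa Ru$.
\end{enumerate}
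\end{theorem}

Part (ii) implies that no time consistent model with smooth shocks can reproduce the choices in a regular analytic model with present bias, whatever the degree of naivete. Under the last conditions of part (iii), the mean payoffs of both actions are identified up to a common positive affine transformation. Geometric discounting does not permit this, because a geometric agent is indifferent to moving payoffs across dates at the rate $\delta$. An agent with present bias reacts to such a move.

Some condition on the distribution is needed in part (i). If each $F_s$ is linear over the range of the cutoffs, then $\theta_s=0$ and \eqref{eq:line} gives only $\delta(2-\alpha)$. Naivete in turn requires some way to extrapolate $F_s$, because a naive agent plans around cutoffs $rx_n(s)$ that she may never use. Analyticity plays that role.

The next result shows that the hypotheses are generic. For recurrent problems of rank $\ell$, write $D=UW$ with $U\in\R^{K\times\ell}$ and $W\in\R^{\ell\times m}$, and use Lebesgue measure on the triples $(P_0,U,W)$ for which both matrices are stochastic. For stopping problems, use Lebesgue measure on stochastic matrices $P_1$.

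\begin{theorem}[Genericity]\label{thm:generic}
Fix $(\alpha,\hat\alpha,\delta)$ and analytic distributions satisfying Assumption~\ref{as:shock}. Consider stopping problems with $K\ge2$, or recurrent problems with $K\ge3$ and any given rank $1\le\ell\le K-1$. Almost all transitions satisfy Assumption~\ref{as:trans} and have the following property. For almost every $u$, and then for almost every $V_0$, the model is regular if its choice probabilities converge. They converge for all transitions, $u$ and $V_0$ if
\begin{equation}
\delta\Big(1+2(1-\hat\alpha)\max_s\sup_x|x|f_s(x)\Big)<1,
\label{eq:contraction}
\end{equation}
and always if $\hat\alpha=1$.
\end{theorem}

Convergence is a property of the observed probabilities, so it can also be checked when \eqref{eq:contraction} fails.

\subsection{What cannot be identified}

Theorem~\ref{thm:ident} differs from the setting of \citet{hs2021} in its use of smoothness, a long window and several states. The first two do not suffice.

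\begin{proposition}[Too few states or dates]\label{prop:neg}
Let Assumptions~\ref{as:const} and~\ref{as:shock} hold.
\begin{enumerate}[label=(\roman*),nosep]
\item Consider a time consistent agent in a stopping problem with one state or a recurrent problem with two. Suppose $v_0\ne v^*$ and $\Phi'(v)\ne0$ whenever $|v-v^*|\le|v_0-v^*|$. For every $\tilde\alpha$ close enough to one, a sophisticated rival with parameters $(\tilde\alpha,\delta)$ generates the same choice probabilities at all dates. In the stopping problem with $v_0<v^*$, this holds for every $\tilde\alpha\in(0,1]$.
\item Consider a sophisticated agent and any $K$. Suppose that $p_0(s),\ldots,p_{H-1}(s)$ are distinct in each state. For all admissible $(\tilde\alpha,\tilde\delta)$ close enough to $(\alpha,\delta)$, a sophisticated rival with these parameters generates the same probabilities at these $H$ dates.
\end{enumerate}
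\end{proposition}

In the stopping problem, the condition on $\Phi'$ always holds, and $v_0<v^*$ means that completion becomes more likely as the deadline approaches. Part (i) shows that the numbers of states in Theorem~\ref{thm:generic} are the smallest that give identification against smooth rivals.

\section{Estimation from a finite window}
\label{sec:est}

Now suppose that only dates $0,\ldots,H-1$ are observed. Let $\mathcal M$ be a set of sophisticated models with the given transitions. Call it \emph{uniformly smooth} if, on each compact subset of $(0,1)$, the quantile functions and each of their derivatives are bounded uniformly over $\mathcal M$, and the first derivatives are uniformly bounded away from zero. The bounds may grow arbitrarily fast with the order of the derivative. The fit of a rival on the window is
\[
\varepsilon_H=\max_{n<H}\max_s|\tilde p_n(s)-p_n(s)|.
\]

For estimation, take $M$ independent paths. Suppose each state is visited at each date in the window with probability at least $\pi_0^H$, for a constant $\pi_0>0$. This allows for attrition in a stopping problem. Choose a model in $\mathcal M$ that minimizes, to within $1/M$, the largest absolute difference between its choice probabilities and the sample frequencies. Let $(\alpha_M,\delta_M)$ be its preference parameters, selected measurably.

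\begin{theorem}[Finite windows and rate of convergence]\label{thm:rate}
Let Assumptions~\ref{as:const}--\ref{as:trans} hold. Suppose the true model is regular, satisfies \eqref{eq:rank}, and belongs to a uniformly smooth set $\mathcal M$. Fix any $\gamma\in(0,1)$.
\begin{enumerate}[label=(\roman*),nosep]
\item There is a constant $C$ such that, for every $H$ and every rival in $\mathcal M$,
\[
|\tilde\alpha-\alpha|+|\tilde\delta-\delta|\le C\big(\varepsilon_H^{1-\gamma}+\gamma^H\big).
\]
\item If $H=\lceil c\log M\rceil$ and $c>0$ is small enough, then $|\alpha_M-\alpha|+|\delta_M-\delta|=O_p(M^{-1/2+\gamma})$.
\end{enumerate}
\end{theorem}

Setting $\varepsilon_H=0$ shows that the diameter of the identified set within $\mathcal M$ is $O(\gamma^H)$ for every $\gamma$. Part (ii) shows that leaving the distributions unspecified costs an arbitrarily small power of the sample size relative to the parametric rate. The constants depend on $\gamma$, on $\mathcal M$ and on the true model. They can be very large when the rates $\mu^\nu$ are close together, and I make no claim about precision at a given sample size.

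\section{Conclusion}

With a single state, an unknown shock distribution can absorb the effect of present bias on the timing of choices. With several persistent states, the value recursion is additive across states and dates, and a change of distribution generically destroys that additivity. One deadline then identifies the present bias and the discount factor of a sophisticated agent. With analytic shocks it also identifies naivete. The argument relies on constant primitives, correct beliefs about transitions and a homogeneous population. Whether it extends to persistent unobserved types remains open.

\clearpage
\appendix
\numberwithin{equation}{section}

\section{Additional formulas and three lemmas}

\subsection{Recurrence coefficients}\label{app:formulas}
Iterating \eqref{eq:Phi} gives
\begin{equation}
x_{n+i}=\delta^iDP^iv_n+\sum_{j<i}\delta^{i-j}DP^{i-1-j}R\big[\alpha u+\psi(x_{n+j})\big].
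\label{eq:iter}
\end{equation}
By \eqref{eq:closure}, the first terms cancel in $yx_{n+q}-\sum_{i<q}\delta^{q-i}c_ix_{n+i}$. What remains is \eqref{eq:ar} with
\[
B_j=\Big(yDP^{q-1-j}-\sum_{j<i<q}c_iDP^{i-1-j}\Big)R,\qquad b=\alpha\sum_{j<q}\delta^{q-j}B_ju.
\]
Define $Z(v)=(Dv,D\Phi(v),\ldots,D\Phi^{q-1}(v))\in X^q$. By \eqref{eq:iter}, its derivative is the surjection that defines $q$, followed by an invertible block triangular map of $X^q$. Thus $Z$ is a submersion. It has a smooth local right inverse that sends $(x^*,\ldots,x^*)$ to $v^*$.

\subsection{Recovering derivatives from a path}
Let $\underline\mu$ and $\bar\mu$ be the smallest and largest of the $|\mu_i|$. For a smooth function $g$ on $\R^m$, let $\|g\|_L$ be the largest absolute value of its partial derivatives of orders $1,\ldots,L$ on the closed unit ball around $v^*$.

\begin{lemma}\label{lem:path}
Let the model be regular and let $0\le N<L$. There are constants $C$, $n_0$ and $T$ such that, for every smooth $g$ and every $n\ge n_0$,
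\[
\max_{|\nu|\le N}|\partial^\nu g(v^*)|\le
C\underline\mu^{-Nn}\Big(\max_{0\le i<T}|g(v_{n+i})|+\|g\|_L\,\bar\mu^{Ln}\Big).
\]
In particular, if $g(v_n)=0$ for all $n$, then every derivative of $g$ vanishes at $v^*$.
\end{lemma}

\begin{proof}
The eigenvalues are distinct, so $J$ has a complex eigenbasis. Let $g_\nu$ be the coefficients of the Taylor polynomial of $g\circ\Lambda$ at zero, written in that basis. Let $T$ be the number of indices with $|\nu|<L$. For large $n$ and $0\le i<T$,
\[
g(v_{n+i})=\sum_{|\nu|<L}\big[g_\nu\xi^\nu(\mu^\nu)^n\big](\mu^\nu)^i+O\big(\|g\|_L\bar\mu^{Ln}\big).
\]
This is a linear system in the bracketed terms. Its matrix is a Vandermonde matrix with the distinct nodes $\mu^\nu$, and it does not depend on $n$ or $g$. Invert it and divide by $\xi^\nu(\mu^\nu)^n\ne0$. This bounds $g_\nu$ for $|\nu|\le N$. The chain rule for $g=(g\circ\Lambda)\circ\Lambda^{-1}$ gives the inequality. For the last claim, choose $L$ with $\bar\mu^L<\underline\mu^N$ and let $n\to\infty$.
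\end{proof}

\subsection{What additivity implies}
Given a rival, let $\phi_s=\tilde F_s^{-1}\circ F_s$. This is a smooth increasing diffeomorphism of $\R$. Let $\phi$ act state by state and date by date. Define the \emph{test functions}
\begin{equation}
v\mapsto\lambda\phi(Dv),\qquad
v\mapsto y\phi(D\Phi^q(v))-\tilde\Hh\big(\phi(Z(v))\big).
\label{eq:tests}
\end{equation}
Here $\lambda$ runs over a basis of the row vectors with $\lambda D=0$. In case (a), $q=1$ and \eqref{eq:closure} holds for every $y\neq0$ with $c_0=0$. In that case I include the second function for each coordinate vector $y$. If the rival matches the data, its cutoffs are $\phi(x_n)$. They lie in $X$ and satisfy its version of \eqref{eq:ar}. Every test function then vanishes at every $v_n$.

Put $\kappa=\phi_1'(x^*(1))>0$ and $e_s=\kappa\delta\psi_s'-\tilde\delta(\tilde\psi_s\circ\phi_s)'$. Fix $N>K$ and $\tau\ge0$. The notation $O(\tau)$ has a constant that depends only on $N$ and the true model. Write $h_1\approx h_2$ if the derivatives of orders $0,\ldots,N$ of the two functions differ by $O(\tau)$ at the limit point of the true path.

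\begin{lemma}\label{lem:add}
Let Assumption~\ref{as:trans} hold and let the true model be regular. Suppose the derivatives of orders $0,\ldots,N$ of the test functions at $v^*$ are at most $\tau$ in absolute value. Then there are numbers $\sigma_s$, with $\sigma_s=d_s\sigma_1$ in case (c), such that
\[
\phi_s(x)\approx\kappa(x+\sigma_s)\ \text{ for all }s,\qquad
\bar e^{(j)}(z^*)=O(\tau)\ \text{ for }K\le j<N.
\]
\end{lemma}

\begin{proof}
All derivatives without an argument are evaluated at the limit point.

\emph{Step 1. The first claim in case (b).} Since $\ell<K$, any state belongs to a set of $\ell+1$ states that includes state 1. Their rows of $D$ satisfy a relation $\lambda$ whose $\ell+1$ coefficients are all nonzero. The corresponding entries $h_s$ of $D(v-v^*)$ range over the hyperplane $\sum_s\lambda_sh_s=0$. On it, the Taylor term of degree $j$ of $\lambda\phi(Dv)$ is $\sum_s\lambda_s\phi_s^{(j)}h_s^j/j!$.

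For $j=1$, take $h$ supported on $\{1,s\}$ to get $\phi_s'=\kappa+O(\tau)$. For $2\le j\le N$, solve the relation for $h_s$ and pick two of the $\ell\ge2$ remaining variables, $h_i$ and $h_{i'}$. The monomial $h_i^{j-1}h_{i'}$ appears only in $h_s^j$, and its coefficient there is nonzero. Hence $\phi_s^{(j)}=O(\tau)$. Choose $\sigma_s$ to match the value of $\phi_s$.

\emph{Step 2. Two nonzero partial derivatives in cases (a) and (c).} As scalar coordinates on $X^q$, use the $K$ entries of $z_0$ in case (a) and the first entries of $z_0,\ldots,z_{q-1}$ in case (c). I claim that $\Hh$ has at least two nonzero partial derivatives.

In case (a), $J=\delta\diag(\psi')P_1$ is invertible, so every $\psi_i'$ is nonzero. When $y$ selects state $s$, we have $\partial_i\Hh=\delta P_1(s,i)\psi_i'\ne0$ for all $i$.

In case (c), let $D_1$ be the first row of $D$. Then $D_1R=w$ and $D_1PR=wP_0$ are independent, so $q\ge2$. Differentiating \eqref{eq:ar} at $v^*$ gives $D_1\chi(J)=0$, where $\chi(t)=t^q-\sum_{j<q}(\partial_j\Hh)t^j$. The rows $D_1,\ldots,D_1J^{q-1}$ are independent because $Z$ is a submersion. Thus $\chi$ divides the characteristic polynomial of $J$. If at most one partial derivative were nonzero, $\chi$ would have a zero root or two roots with the same $q$th power. Both contradict \eqref{eq:nonres}.

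\emph{Step 3. The first claim in cases (a) and (c).} When $y$ selects state $s$, the second test function equals $\Gamma\circ Z$, where $\Gamma=\phi_s\circ\Hh-\tilde\Hh\circ\phi$. Composing with the right inverse of $Z$ gives $\Gamma\approx0$ on $X^q$. Both $\Hh$ and $\tilde\Hh\circ\phi$ are sums of functions of one scalar coordinate. For two coordinates $i\ne i'$ from Step 2, we therefore have the identity of functions
\[
\partial_i\partial_{i'}\Gamma=(\phi_s''\circ\Hh)\,\partial_i\Hh\,\partial_{i'}\Hh.
\]
Near the limit point we can divide by the last two factors and invert $\Hh$ in coordinate $i$. These operations depend only on the true model. It follows that $\phi_s^{(j)}=O(\tau)$ for $2\le j\le N$.

In case (a) this applies to every $s$. Moreover,
\[
\partial_1\Gamma=P_1(s,1)\big[\delta\psi_1'\phi_s'-\tilde\delta(\tilde\psi_1\circ\phi_1)'\big]=O(\tau)
\]
for every $s$, so $\phi_s'=\kappa+O(\tau)$. In case (c) it applies to $s=1$. The first test functions then give $\phi_s(d_sz)\approx d_s\phi_1(z)\approx\kappa(d_sz+d_s\sigma_1)$.

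\emph{Step 4. The second claim.} In the second test function, replace $\phi$ by its affine approximation wherever it enters linearly. Since $\tilde\delta<1$, this changes the derivatives by $O(\tau)$. Use \eqref{eq:ar} and compose with the right inverse of $Z$. Up to an additive constant,
\[
\kappa\Hh(z)-\sum_{j<q}\tilde\delta^{q-j}\big[\kappa c_jz_j+B_j\tilde\psi(\phi(z_j))\big]\approx0\quad\text{on }X^q.
\]
Set $z_{q-1}=x^*+h$ with $h\in X$, and hold the other arguments at $x^*$. Since $B_{q-1}=w$, the Taylor term of degree $j+1$ gives
\[
\sum_sw_s\,e_s^{(j)}\,h_s^{j+1}=O(\tau)\|h\|^{j+1},\qquad 1\le j<N.
\]
In case (c), taking $h=d$ proves the claim. In cases (a) and (b), the linear forms $h\mapsto h_s$ on $X$ are pairwise independent. For each $s\ne s_0$, differentiate this polynomial once in a direction that annihilates $h_s$ but not $h_{s_0}$. When $j\ge K$, these $K-1$ derivatives remove every term except a nonzero multiple of $w_{s_0}e_{s_0}^{(j)}h_{s_0}^{j+2-K}$. Hence $e_{s_0}^{(j)}=O(\tau)$.
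\end{proof}

\subsection{Separating the preference parameters}
For a number $\sigma$, define $G(z)=\bar F(rz)$, $\tilde G(z)=\bar F(\tilde r(z+\sigma)-\sigma)$, and
\begin{equation}
E(z)=\delta\big[G(z)+kzG'(z)\big]-\tilde\delta\big[\tilde G(z)+\tilde k(z+\sigma)\tilde G'(z)\big].
\label{eq:E}
\end{equation}
I will use the following elementary fact.
\begin{itemize}
\item[($*$)] If a function with finite limits at $\pm\infty$ differs from a polynomial by an integrable function, then the polynomial is constant and equals both limits.
\end{itemize}

\begin{lemma}\label{lem:sep}
Let $\bar F$ be analytic on $\R$, with $(1+|z|)\bar F'$ integrable and $\int\bar F'=1$. Let $r,\tilde r\ge1$, $k,\tilde k\ge0$ and $\delta,\tilde\delta>0$. If $E$ is a polynomial, then $(\tilde\delta,\tilde r,\tilde k)=(\delta,r,k)$ and $(r-1+k)\sigma=0$.
\end{lemma}

\begin{proof}
\emph{Step 1. The discount factor.} The terms with $G'$ and $\tilde G'$ are integrable. The two limits of $\delta G-\tilde\delta\tilde G$ are $(\delta-\tilde\delta)\bar F(\pm\infty)$, and they differ by $\delta-\tilde\delta$. By ($*$), $\tilde\delta=\delta$ and $E=0$.

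\emph{Step 2. The ratio $r$.} Suppose $\tilde r\ne r$. Then $\tilde G$ is $G$ composed with an affine map whose slope is positive and not one. Move the origin to the fixed point of that map, and exchange the two sides if necessary. For some $\rho\in(0,1)$ and constants $a,\tilde a$, the equation $E=0$ becomes
\[
G(z)+(kz+a)G'(z)=G(\rho z)+(\tilde kz+\tilde a)\rho G'(\rho z).
\]
The Taylor coefficients $g_j$ of $G$ at zero satisfy
\begin{equation}
\big[1+kj-\rho^j(1+\tilde kj)\big]g_j=-(j+1)(a-\tilde a\rho^{j+1})g_{j+1}.
\label{eq:coef}
\end{equation}
The bracket exceeds $1/2$ for large $j$. The function $G$ is analytic, bounded and not constant, so infinitely many $g_j$ are nonzero. By \eqref{eq:coef}, $g_j\ne0$ for all large $j$.

If $a=0$, then \eqref{eq:coef} forces $\tilde a\ne0$ and $|g_{j+1}/g_j|\to\infty$. The series then has radius of convergence zero, a contradiction. If $a\ne0$, the ratio $g_{j+1}/g_j$ eventually has a constant sign. The coefficients of either $G(z)$ or $G(-z)$ then eventually have one sign. Pringsheim's theorem states that such a series, if its radius is finite, is singular at the positive real point on its circle of convergence. Since $G$ is analytic on all of $\R$, the radius is infinite. But then the sum is unbounded as $z\to+\infty$, again a contradiction. Thus $\tilde r=r$.

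\emph{Step 3. The perceived bias and the location.} Now $\tilde G(z)=G(z+c)$ with $c=(r-1)\sigma/r$. Put $c'=\sigma-c=\sigma/r$. The equation $E=0$ reads
\begin{equation}
G(z+c)-G(z)=kzG'(z)-\tilde k(z+\sigma)G'(z+c).
\label{eq:shift}
\end{equation}
Let $\hat g(t)=\int\exp(itz)G'(z)\,dz$ and $\zeta=\exp(-ict)$. The function $\hat g$ is continuously differentiable, $\hat g(0)=1$, and $\hat g(t)\to0$ as $t\to\infty$ by the Riemann--Lebesgue lemma. The Fourier transform of \eqref{eq:shift} is
\begin{equation}
(k-\tilde k\zeta)\,\hat g'=\Big[\frac{1-\zeta}{t}+i\tilde kc'\zeta\Big]\hat g.
\label{eq:fourier}
\end{equation}
Suppose $\tilde k\ne k$. If $c=0$, then \eqref{eq:shift} gives $((k-\tilde k)z-\tilde k\sigma)G'(z)=0$ for all $z$, which is impossible. If $c\ne0$, note that $|k-\tilde k\zeta|$ is bounded above and away from zero. The solution $\hat g$ of the linear equation \eqref{eq:fourier} therefore never vanishes, and for $t>0$,
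\[
\frac{d}{dt}\Big[\log|\hat g|-\frac{c'}{c}\log|k-\tilde k\zeta|\Big]
=\frac{(k+\tilde k)(1-\cos ct)}{t\,|k-\tilde k\zeta|^2}\ge0.
\]
This keeps $|\hat g|$ away from zero as $t\to\infty$, a contradiction. Hence $\tilde k=k$. Letting $t\to0$ in \eqref{eq:fourier} gives $c+kc'=0$, which is $(r-1+k)\sigma=0$.
\end{proof}

\section{Proof of Theorem \ref{thm:ident}}\label{app:ident}
\begin{proof}
The test functions vanish along the path. By Lemma~\ref{lem:path}, the hypothesis of Lemma~\ref{lem:add} holds with $\tau=0$ for every $N$. I keep $\tau$ general in Steps 1 and 2 for use in Appendix~\ref{app:rate}. Define $E$ by \eqref{eq:E} with $\sigma=\sigma_{s_0}$.

\emph{Step 1. A sophisticated rival.} By \eqref{eq:psi}, applying the bar operation to the functions $\psi_s'$ gives $G+kzG'$. If the rival is sophisticated, then $\tilde r=1$ and $\tilde G=\bar F$. Since $\tilde F_s\circ\phi_s=F_s$,
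\begin{equation}
(\tilde\psi_s\circ\phi_s)'=F_s\phi_s'+\tilde k\phi_sf_s.
\label{eq:soph}
\end{equation}
By Lemma~\ref{lem:add}, the derivatives of this function at $x^*(s)$ agree with those of $\kappa[F_s+\tilde k(x+\sigma_s)f_s]$ up to order $N-1$, with error $O(\tau)$. The bar operation turns the latter into $\kappa[\bar F+\tilde k(z+\sigma)\bar F']$. In case (c) this uses $\sigma_s=d_s\sigma$. The second claim of the lemma now gives
\begin{equation}
\kappa E^{(j)}(z^*)=O(\tau),\qquad K\le j<N.
\label{eq:Ej}
\end{equation}

\emph{Step 2. Part (i).} If the true model is also sophisticated, then
\begin{equation}
E=a_1\bar F+\big(a_2(z-z^*)+a_3\big)\bar F',\qquad
E^{(j)}(z^*)=(a_1+ja_2)\bar F^{(j)}(z^*)+a_3\bar F^{(j+1)}(z^*),
\label{eq:lin}
\end{equation}
where $a_1=\delta-\tilde\delta$, $a_2=\delta(1-\alpha)-\tilde\delta(1-\tilde\alpha)$, and $a_3$ is a constant. Choose $N$ so that the vectors in \eqref{eq:rank} with $j<N$ already span $\R^3$. Then $\kappa a_1$ and $\kappa a_2$ are $O(\tau)$. Since $\delta(\tilde\alpha-\alpha)=a_2-(1-\tilde\alpha)a_1$,
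\begin{equation}
\kappa\big(|\tilde\alpha-\alpha|+|\tilde\delta-\delta|\big)=O(\tau).
\label{eq:stab}
\end{equation}
With $\tau=0$, the parameters agree.

Now let the true model be analytic, and let $(a_1,a_2,a_3)$ be any vector orthogonal to all those in \eqref{eq:rank}. The analytic function in \eqref{eq:lin} is then a polynomial. By ($*$), $a_1=0$ and the polynomial is zero. Since $\bar F'$ is not identically zero, $a_2=a_3=0$. Thus \eqref{eq:rank} holds.

\emph{Step 3. Part (ii).} If both models are analytic, so is each $\phi_s$. Its derivatives of order two and higher vanish at $x^*(s)$, so $\phi_s(x)=\kappa(x+\sigma_s)$ on $\R$. Put $\tilde G_s(x)=\tilde F_s(\tilde r\phi_s(x))=F_s(\tilde r(x+\sigma_s)-\sigma_s)$. Equation \eqref{eq:psi} for the rival gives
\[
(\tilde\psi_s\circ\phi_s)'=\kappa\big[\tilde G_s+\tilde k(x+\sigma_s)\tilde G_s'\big].
\]
Hence $\bar e=\kappa E$, and \eqref{eq:Ej} again holds with $\tau=0$. For either kind of rival in part (ii), $E$ is analytic, because it is built from the true $\bar F$. Its derivatives of order $K$ and higher vanish at $z^*$, so it is a polynomial. By Lemma~\ref{lem:sep}, the two models share $\delta$, $r$ and $k$. They therefore share $\hat\alpha=1-k$ and $\alpha=\hat\alpha/r$.

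\emph{Step 4. Part (iii).} Step 3 gives the first statement. If $\alpha<1$, then $r-1+k>0$, and Lemma~\ref{lem:sep} gives $\sigma_{s_0}=0$. When $D$ has full column rank, we are in case (a) or (b), and any state can serve as $s_0$. In case (a) this holds because $w$ is positive. In case (b), $q=1$ and \eqref{eq:closure} is solvable for every $y$ with $yD\ne0$. No column of $\Delta$ is zero, since its kernel contains only constant vectors. We can thus choose $y$ to make any given entry of $w$ nonzero.

It follows that every $\sigma_s$ is zero. Then $\tilde x_n=\kappa x_n$, so $\tilde v_n=\kappa v_n$. Equation \eqref{eq:psi} gives $\tilde\psi_s(\kappa x)=\kappa\psi_s(x)$. Comparing the two versions of \eqref{eq:Phi} yields $R\tilde u=\kappa Ru$.
\end{proof}

\section{Proof of Theorem \ref{thm:generic}}
\begin{proof}
\emph{Step 1. The transitions.} The conditions in cases (a) and (b) fail only on zero sets of nonzero polynomials. For rank one, $d$ is proportional to $U$ and $w$ to $WR$. Almost every $U$ has nonzero entries whose absolute values are not all equal. Then $WR|U|\ne0$ for almost every $W$, where $|U|$ is taken entry by entry. The map $P_0\mapsto P$ is an affine surjection from matrices with unit row sums onto $\R^{m\times m}$. Since $m\ge2$, the row $WP$ is almost never a multiple of $W$. Thus case (c) holds almost everywhere.

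\emph{Step 2. The eigenvalues.} Call a matrix \emph{exceptional} if it is singular or if the products $\mu^\nu$ of its eigenvalues are not distinct. For $\nu\ne\nu'$, the product of $\mu^\nu-\mu^{\nu'}$ over all orderings of the eigenvalues is a symmetric polynomial in them. It is therefore a polynomial in the matrix entries. These polynomials and the determinant form a countable family whose zero sets cover the exceptional matrices. None of them vanishes on an open set of diagonal matrices.

The Jacobian $\Phi'(v)=\delta[P+R\diag(\psi'(Dv))D]$ does not depend on $u$. It is analytic in $v$ and the transition parameters, and it remains so on the whole affine space obtained by dropping the sign constraints on transitions. I claim that its range on this space contains an open set of diagonal matrices. In a recurrent problem, take $U=0$, so that the Jacobian is the arbitrary matrix $\delta P$. In a stopping problem, take $P_1=I$. The Jacobian is then diagonal with entries $\delta\psi_s'(v_s)$, and no $\psi_s'$ is constant, by \eqref{eq:psi} and ($*$).

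Each polynomial in the family thus gives an analytic function that is not identically zero, and its zero set is null. By Fubini's theorem, for almost all transitions the set $S$ of points $v$ with $\Phi'(v)$ exceptional is null. Fix such transitions.

\emph{Step 3. The payoffs.} Write $\Phi=\Phi_0+\alpha\delta Ru$. A fixed point can lie in $S$ only if $\alpha\delta Ru$ belongs to the image of $S$ under the smooth map $v\mapsto v-\Phi_0(v)$. This image is null and $R$ is onto. For almost every $u$, therefore, no fixed point lies in $S$. Fix such a $u$. No Jacobian at a fixed point has an eigenvalue of modulus one, since its product with its conjugate would equal $\mu^0=1$. The fixed points are thus hyperbolic, hence isolated and countable.

\emph{Step 4. The continuation value.} Consider a path that converges to a fixed point but is not regular. If some eigenvalue there has modulus above one, the path eventually lies in the local stable manifold, which has dimension below $m$. Otherwise \eqref{eq:nonres} holds, and the path eventually lies in the image under $\Lambda$ of finitely many proper subspaces. In both cases it enters a null set that depends only on the fixed point. Since $\det\Phi'\ne0$ almost everywhere, preimages of null sets under $\Phi$ are null. The initial values $v_0$ of all such paths therefore form a null set. The same is true of $V_0$, because $R$ is onto.

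\emph{Step 5. Convergence.} The map from $V_n$ to $V_{n+1}$ has Jacobian $\delta[P_0+\diag(\psi')\Delta]$. By \eqref{eq:psi}, row $s$ of the bracket is a convex combination of the rows of $P_0$ and $P_1$, plus $k\,rxf_s(rx)$ times a row of $\Delta$. The absolute row sums of $\Delta$ are at most two. If \eqref{eq:contraction} holds or $k=0$, the map is a contraction in the maximum norm.
\end{proof}

\section{Proof of Proposition \ref{prop:neg}}
\begin{proof}
\emph{Step 1. Reduction of part (i).} Here $m=1$ and $\Phi'(v)=\delta[P+\sum_sR_sD_sF_s(D_sv)]$. The bracket is a probability or a difference of two probabilities, so $|\Phi'|\le\delta$. The interval $I=\{v:|v-v^*|\le|v_0-v^*|\}$ is therefore invariant. Let $h=\Phi''/\Phi'$ on $I$ and $\tilde k=1-\tilde\alpha$. Suppose a smooth function $\varphi$ with $\varphi'>0$ solves
\begin{equation}
\varphi'=1-\tilde k\sum_{j\ge0}(h\varphi)\circ\Phi^j,\qquad\varphi(v^*)=0,
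\label{eq:volterra}
\end{equation}
on a compact invariant interval that contains $v_0$. Extend it to a smooth increasing diffeomorphism of $\R$ with slope one outside a compact set. Define $\tilde F_s(D_s\varphi(v))=F_s(D_sv)$ if $D_s\ne0$, and $\tilde F_s=F_s$ otherwise. These distributions satisfy Assumption~\ref{as:shock}. Choose $\tilde u$ so that $\tilde\Phi(0)=0$. On the interval, \eqref{eq:psi} and \eqref{eq:volterra} give
\[
(\tilde\Phi\circ\varphi)'=\Phi'\varphi'+\tilde k\varphi\Phi''=\Phi'\cdot(\varphi'\circ\Phi)=(\varphi\circ\Phi)'.
\]
The two compositions agree at $v^*$, so they agree throughout. Starting from $\tilde v_0=\varphi(v_0)$, the rival has $\tilde v_n=\varphi(v_n)$ and $\tilde p_n=p_n$ for all $n$.

\emph{Step 2. Solving the equation.} Set $\varphi_0(v)=v-v^*$ and $\varphi_{i+1}(v)=-\tilde k\int_{v^*}^v\sum_j(h\varphi_i)\circ\Phi^j$. With $C=\sup_I|h|/(1-\delta)$, induction gives
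\[
|\varphi_i(v)|\le(\tilde kC)^i\,\frac{|v-v^*|^{i+1}}{(i+1)!}.
\]
Hence $\varphi=\sum_i\varphi_i$ is a continuously differentiable solution of \eqref{eq:volterra} on $I$. Each derivative of $\Phi^j$ of positive order is $O(\delta^j)$ on $I$. This is clear for order one. For a higher order, the chain rule and induction on the order show that the supremum $A_j$ of the derivative satisfies $A_{j+1}\le\delta A_j+O(\delta^{2j})$. So if $\varphi$ is $C^i$, the series in \eqref{eq:volterra} converges in $C^i$ and $\varphi$ is $C^{i+1}$. Thus $\varphi$ is smooth.

As $\tilde k\to0$, $\varphi'\to1$ uniformly on $I$, which proves the first statement. In the stopping problem, $\Phi$ is increasing and $h=f_1/F_1>0$. If $v_0<v^*$, the interval $[v_0,v^*]$ is invariant, and every $\varphi_i$ is nonpositive there by induction. Then $\varphi'\ge1$ on that interval for every $\tilde k\ge0$.

\emph{Step 3. Part (ii).} For a sophisticated agent, integration by parts gives
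\[
\psi_s(x)=(1-\alpha)xF_s(x)+\alpha\int_{-\infty}^xF_s.
\]
In each state, add to $F_s$ small multiples of $H$ smooth bumps with compact support. Place one below the lowest cutoff and one between each pair of adjacent cutoffs. The density stays positive and the values $F_s(x_n(s))$ do not change. The $H$ integrals up to the cutoffs change by any small amounts we choose. Now keep $v_0,\ldots,v_{H-1}$ fixed and move $(\alpha,\delta)$ slightly. This leaves small residuals in the first $H-1$ steps of \eqref{eq:Phi}. Since $R$ is onto, the bumps can be chosen to cancel them.
\end{proof}

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}
\begin{proof}
\emph{Step 1. Bounds on the test functions.} The left side in part (i) is at most two. We may therefore assume that $H$ exceeds a fixed constant and that $\varepsilon_H$ is below a fixed positive constant. Uniform smoothness and \eqref{eq:soph} bound $\phi_s$, $(\tilde\psi_s\circ\phi_s)'$ and each of their derivatives on compact sets, uniformly over $\mathcal M$. They also bound $\kappa$ away from zero. In particular, for each $L$, the norms $\|g\|_L$ of the test functions are uniformly bounded.

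The true probabilities stay in a compact subset of $(0,1)$. Hence $x_n'(s)=F_s^{-1}(\tilde p_n(s))$ differs from $x_n(s)$ by at most $C\varepsilon_H$ for $n<H$. The rival's cutoffs $\phi(x_n')$ lie in $X$ and satisfy its autoregression exactly. The bounds above then give $|g(v_n)|\le C\varepsilon_H$ for every test function whenever $n+q<H$.

\emph{Step 2. Choosing the date.} Take $N$ as in Step 2 of Appendix~\ref{app:ident}. Choose $L>N$ so large that $\rho=\bar\mu^L$ satisfies $\rho^\gamma\le\underline\mu^N$ and $\rho^{1-\gamma}\le\gamma$. Lemma~\ref{lem:path} and \eqref{eq:stab} give
\[
|\tilde\alpha-\alpha|+|\tilde\delta-\delta|\le C\rho^{-\gamma n}(\varepsilon_H+\rho^n),\qquad n_0\le n\le H-T-q.
\]
Take the largest $n$ in this range with $\rho^n\ge\varepsilon_H$. It exists by the reduction in Step 1. The bound is then at most $2C\rho^{(1-\gamma)n}$. If $n=H-T-q$, this is at most a constant times $\gamma^H$. Otherwise $\rho^{n+1}<\varepsilon_H$, and it is at most a constant times $\varepsilon_H^{1-\gamma}$. This proves part (i).

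\emph{Step 3. Sampling error.} Choose $c$ with $c\log(1/\pi_0)<\gamma$. By the Chernoff bound, all $KH$ cells receive at least $M\pi_0^H/2$ visits with probability tending to one. Given the number of visits to a cell, the count of action 1 there is binomial. Hoeffding's inequality and a union bound show that the largest error in the frequencies is
\[
O_p\Big(\sqrt{\log M/(M\pi_0^H)}\Big)=O_p\big(M^{-(1-\gamma)/2}\big).
\]
The true model belongs to $\mathcal M$, so $\varepsilon_H$ for the fitted model is at most twice this error plus $1/M$. Apply part (i) with a number $\gamma'\le\gamma$ so small that $c\log(1/\gamma')\ge1/2$. Then $(\gamma')^H\le M^{-1/2}$, and $(1-\gamma)(1-\gamma')/2\ge1/2-\gamma$. This proves part (ii).
\end{proof}

\end{document}
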